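# Near-Optimal Transport via Gradient Flow for Well-Conditioned Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate domains for gradual domain adaptation can be generated by moving labeled source samples along the Wasserstein gradient flow of the Kullback–Leibler (KL) divergence to the target. Guarantees for the carried labels depend on how far the samples move, and this flow is not an optimal transport. We prove that the exact, continuous-time flow is optimal up to a dimension-free factor. The source may be any distribution with a finite second moment. If the target $e^{-V}$ is smooth and $A\preceq\nabla^2V\preceq\kappa A$ for some positive definite matrix $A$, the mean squared displacement never exceeds $C\log(e\kappa)$ times the squared Wasserstein distance, where $C$ is universal. For smooth targets that need not be log-concave, with Hessian bounded by $M$ and log-Sobolev constant $\alpha$, the factor is $C(1+M/\alpha)$. Both bounds hold although the length of the flow can exceed any multiple of the Wasserstein distance. The proof shows that velocities at widely separated times are almost orthogonal under every inexpensive coupling of the two distributions. For the first class of targets, it also shows that the squared Wasserstein distance equals the time integral of the KL divergence up to a factor $O(\log(e\kappa))$, which is sharp for that comparison.

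## 1 Introduction

Unsupervised domain adaptation transfers a classifier from a labeled source distribution $\mu_0$ to an unlabeled target distribution $\pi$. Gradual domain adaptation (GDA) does so through a sequence of intermediate domains (Kumar et al., 2020). Its error bounds grow with the Wasserstein length of the sequence, which makes the geodesic the ideal path (Wang et al., 2022; He et al., 2023).

The geodesic is hard to compute. Zhuang et al. (2024) therefore generate intermediate domains from the Wasserstein gradient flow of $\mathrm{KL}(\cdot|\pi)$ and let each sample keep its label. They analyze their method, GGF, for strongly convex and smooth potentials. Their bound charges a transport cost equal to the elapsed time multiplied by an assumed bound on the velocity, and this charge diverges when the flow is run to convergence. This leaves a basic question: *how much more does the gradient flow move the samples than optimal transport would?*

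The flow is not exactly optimal (Tanana, 2021; Lavenant & Santambrogio, 2022). The classical estimate of Otto & Villani (2000) bounds its cost by a multiple of $\mathrm{KL}(\mu_0|\pi)$, which can be infinite for sources arbitrarily close to $\pi$ in Wasserstein distance. For the standard Gaussian target, Chewi et al. (2026) obtain a Wasserstein bound with a logarithmic factor that grows with the dimension and diverges as $\mu_0\to\pi$. Both arguments integrate the speed of the flow. No such argument can give a constant factor, even for a Gaussian target on the line (Proposition 3).

We prove instead that the velocities cancel. The results concern the exact population flow, smooth targets, and arbitrary sources with finite second moment.

1. If $A\preceq\nabla^2V\preceq\kappa A$, the squared cost is within a factor $C\log(e\kappa)$ of optimal (Theorem 1). This covers smooth potentials with the convexity and smoothness bounds assumed for GGF. The flow does not use $A$, so the bound depends only on the condition number after the best linear change of variables.
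2. If the Hessian is bounded by $M$ and $\pi$ has log-Sobolev constant $\alpha$, the factor is $C(1+M/\alpha)$ (Theorem 2). This includes multimodal targets. As a bound over all times, it is sharp up to logarithms.
3. In both cases we bound label switching and target error with no assumption on the velocity and no term that grows with time (Corollary 1).

## 2 Preliminaries and Background

### 2.1 Setting and Notation

The source $\mu_0$ and the target $\pi\propto e^{-V}$ are probability measures on $\mathbb R^d$ with finite second moments, and $W=W_2(\mu_0,\pi)$. The potential $V$ is $C^\infty$ with bounded Hessian. We use no bounds on higher derivatives.

For a random vector $Z$, write $\|Z\|^2=\mathbb E|Z|^2$. For a matrix $U\succeq0$, write $|w|_U^2=\langle w,Uw\rangle$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants.

### 2.2 Wasserstein Gradient Flow

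Let $P_t$ be the semigroup of the Langevin diffusion
$$d\omega_t=-\nabla V(\omega_t)\,dt+\sqrt2\,dB_t, \tag{1}$$
which is reversible with respect to $\pi$. The gradient flow of $\mathrm{KL}(\cdot|\pi)$ is $\mu_t=\mu_0P_t$. For $t>0$ define
$$q_t=\frac{d\mu_t}{d\pi},\qquad g_t=\nabla\log q_t,\qquad H(t)=\mathrm{KL}(\mu_t|\pi),\qquad I(t)=\int|g_t|^2d\mu_t .$$
The velocity field is $-g_t$, and the length of the curve $(\mu_t)$ is $\int_0^\infty\sqrt{I(t)}\,dt$.

We say that $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if $2\alpha\,\mathrm{KL}(\nu|\pi)\le\int|\nabla\log\frac{d\nu}{d\pi}|^2d\nu$ for all $\nu$.

## 3 Carrying Labels along the Gradient Flow

### 3.1 The Flow Coupling

A sample that follows the flow solves
$$\dot X_t=-g_t(X_t),\qquad X_t\sim\mu_t,\qquad 0<t<\infty. \tag{2}$$
Such a process exists by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). Since $g$ is smooth, its position at any positive time determines its path.

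We show below that $X_0=\lim_{t\downarrow0}X_t$ exists in $L^2$. Under strong convexity or a log-Sobolev inequality, so does $X_\infty=\lim_{t\uparrow\infty}X_t$. The pair $(X_0,X_\infty)$ couples $\mu_0$ and $\pi$. For regular sources, it is induced by the map of Kim & Milman (2012).

GGF simulates (1), with additional drifts that protect the labels. The processes (1) and (2) have the same marginals but treat labels differently. If $\mu_0=\pi$, then (2) does not move, whereas (1) becomes independent of its starting point. We study (2).

### 3.2 Intermediate Domains

Let $y$ be the label of $X_0$, conditionally independent of the path given $X_0$. The laws of $(X_t,y)$ are labeled intermediate domains. Once $X_\infty$ is known, one can also use the *straightened domains*
$$\nu_i=\mathrm{Law}\Big(\big(1-\tfrac iN\big)X_0+\tfrac iN X_\infty,\ y\Big),\qquad i=0,\dots,N. \tag{3}$$

### 3.3 Cancellation between Time Scales

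The cost of the coupling is the double integral of $\mathbb E\langle g_s(X_s),g_t(X_t)\rangle$. To bound this correlation for $s\ll t$, we blur $X_t$ by running (1) for the intermediate time $r=\sqrt{st}$, and call the result $\xi$.

Since $r\ll t$, the blurred point almost determines $g_t(X_t)$. Since $r\gg s$, it predicts almost nothing of $g_s(X_s)$. The second fact needs only that $X_s$ and $X_t$ are close in $L^2$. Thus we never differentiate the flow map.

## 4 Theoretical Analysis

We work under either of the following assumptions. Proofs are in Appendix B.

**Assumption 1** *There are a positive definite matrix $A$ and $\kappa\ge1$ such that $A\preceq\nabla^2V\preceq\kappa A$ everywhere.*

**Assumption 2** *There is $M>0$ such that $-M\,\mathrm{Id}\preceq\nabla^2V\preceq M\,\mathrm{Id}$ everywhere.*

A strongly convex potential with bounded Hessian satisfies Assumption 1 with its usual condition number. Every nondegenerate Gaussian satisfies it with $\kappa=1$. Finite Gaussian mixtures with a common covariance satisfy Assumption 2 and a log-Sobolev inequality (Chen et al., 2021).

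To treat the two cases together, we set

- $M=0$, $U=\kappa A$ and $T=\infty$ under Assumption 1;
- $U=M\,\mathrm{Id}$, $T=1/M$ and $\kappa=1$ under Assumption 2.

In both cases $-M\,\mathrm{Id}\preceq\nabla^2V\preceq U$ and $U\succeq M\,\mathrm{Id}$. Define
$$K(t)=\int|g_t|_U^2\,d\mu_t,\qquad a^2=\int_0^TH(t)\,dt .$$

**Lemma 1 (Dissipation)** *We have $\int_0^TtI(t)\,dt\le a^2$ and $\int_0^Tt^2K(t)\,dt\le\kappa a^2$. Moreover, $a^2\le W^2/2$ under Assumption 1, and $a^2\le eW^2/2$ under Assumption 2.*

The next two statements are the two facts described in Section 3.3. In both, $r$ is finite.

**Lemma 2 (Late Velocities Survive Blurring)** *Let $t>0$, $0<r\le T$, $X'\sim\mu_t$ and $\xi\sim P_r(X',\cdot)$. Then*
$$\big\|g_t(X')-\mathbb E[g_t(X')\mid\xi]\big\|^2\le I(t)-I(t+r)+C\sqrt{rK(t)I(t)}+CrK(t).$$

**Proposition 1 (Early Velocities Are Erased by Blurring)** *Let $0<s\le r\le T$. Let $(X,X')$ be any square-integrable pair with $X\sim\mu_s$. Given the pair, draw $\xi\sim P_r(X',\cdot)$. Then every square-integrable vector $w=w(\xi)$ satisfies*
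$$\big|\mathbb E\langle g_s(X),w\rangle\big|^2\lesssim\frac{\|X-X'\|^2+sH(s/2)}{s^2}\Big(\frac sr\,\mathbb E|w|^2+r\,\mathbb E|w|_U^2\Big). \tag{4}$$

Applying both statements to $(X,X')=(X_s,X_t)$ makes the correlations summable.

**Proposition 2 (Almost Orthogonality)** *Under either assumption, the flow (2) satisfies*
$$\int_0^T\!\!\int_0^T\big|\mathbb E\langle g_s(X_s),g_t(X_t)\rangle\big|\,ds\,dt\lesssim\log(e\kappa)\,a^2 .$$

**Theorem 1 (Transport Cost for Log-Concave Targets)** *Under Assumption 1, the limits $X_0\sim\mu_0$ and $X_\infty\sim\pi$ exist in $L^2$, and*
$$\sup_{0\le s\le t\le\infty}\mathbb E|X_t-X_s|^2\ \le\ C\log(e\kappa)\int_0^\infty\mathrm{KL}(\mu_t|\pi)\,dt\ \le\ C\log(e\kappa)\,W_2^2(\mu_0,\pi). \tag{5}$$
*Furthermore,*
$$2\int_0^\infty\mathrm{KL}(\mu_t|\pi)\,dt\ \le\ W_2^2(\mu_0,\pi)\ \le\ C\log(e\kappa)\int_0^\infty\mathrm{KL}(\mu_t|\pi)\,dt. \tag{6}$$

**Theorem 2 (Transport Cost without Log-Concavity)** *Under Assumption 2, the limit $X_0\sim\mu_0$ exists in $L^2$, and for all finite $t$,*
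$$\mathbb E|X_t-X_0|^2\le C(1+Mt)\,W_2^2(\mu_0,\pi).$$
*If $\pi$ also satisfies $\mathrm{LSI}(\alpha)$, then $X_\infty\sim\pi$ exists in $L^2$ and*
$$\sup_{0\le t\le\infty}\mathbb E|X_t-X_0|^2\le C\Big(1+\frac M\alpha\Big)W_2^2(\mu_0,\pi). \tag{7}$$

For the consequences in adaptation, let $\Gamma^2$ be the factor multiplying $W_2^2$ in (5) or (7). Let $f$ be the target labeling function, and write $\epsilon_\pi(h)=\int\ell(h,f)\,d\pi$.

**Corollary 1 (Labels and Generalization)** *Suppose that Assumption 1 holds, or that Assumption 2 and $\mathrm{LSI}(\alpha)$ hold.*

1. *The domains (3) have total $W_2$ length at most $\Gamma W$. Every sequence of domains from the source to the target has length at least $W$.*
2. *Let $\mathrm{mar}(x)=\inf\{|x-x'|:f(x')\ne f(x)\}$. For all $t\le\infty$ and $m>0$,*
$$\mathbb P\big(f(X_t)\ne f(X_0)\big)\le\mathbb P\big(\mathrm{mar}(X_0)\le m\big)+\Gamma^2W^2/m^2.$$
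3. *Let labels and predictions be real, $f$ be $R$-Lipschitz, and $\ell\in[0,1]$ be $\rho$-Lipschitz in each argument. Let $\mathcal H$ have Rademacher complexity at most $B_{\mathcal H}/\sqrt n$ under $\pi$. If $\hat h\in\mathcal H$ minimizes the empirical risk on $n$ independent copies of $(X_\infty,y)$, then with probability at least $1-\delta$,*
$$\epsilon_\pi(\hat h)\le\inf_{h\in\mathcal H}\epsilon_\pi(h)+2\rho\,\mathbb E|y-f(X_0)|+2\rho R\,\Gamma W+C\,\frac{\rho B_{\mathcal H}+\sqrt{\log(2/\delta)}}{\sqrt n}.$$

**Remark:** The term $\Gamma W$ takes the place of the time-dependent transport charge in Zhuang et al. (2024, Theorem 1). The corollary concerns the exact flow (2), so it includes no error from estimating $g_t$ or discretizing time. It is informative when $\Gamma W$ is small relative to the margin or to $1/R$.

## 5 Examples

Three one-dimensional examples show that cancellation is essential and that the constants cannot be improved freely.

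**Proposition 3** *The following hold in dimension one.*

1. *For $\pi=\mathcal N(0,1)$, the ratio $W^{-1}\int_0^\infty\sqrt{I(t)}\,dt$ is unbounded over sources $\mu_0$.*
2. *For every $\kappa\ge e$, there are a target satisfying Assumption 1 and a source $\mu_0\ne\pi$ with $W^2\gtrsim\log\kappa\int_0^\infty H(t)\,dt$.*
3. *There are targets satisfying Assumption 2 and $\mathrm{LSI}(\alpha)$, with $M/\alpha$ arbitrarily large, and sources $\mu_0\ne\pi$ such that*
$$\sup_t\mathbb E|X_t-X_0|^2\gtrsim\frac{M/\alpha}{\log^2(M/\alpha)}\,W^2.$$

Part 2 shows that $\log\kappa$ is necessary in (6) and in the first inequality of (5). It does not show that $\log\kappa$ is necessary when the displacement is compared directly with $W$. Part 3 concerns intermediate times.

## 6 Related Work

**Gradual Domain Adaptation** Kumar et al. (2020) analyzed gradual self-training, and Wang et al. (2022) related its error to path length. Intermediate domains have been generated by optimal transport (He et al., 2023), gradient flows (Zhuang et al., 2024), semi-dual transport formulations (Chen et al., 2026) and flow matching (Huang et al., 2026). Corollary 1 links the first two approaches: under our assumptions, the straightened gradient flow is within a dimension-free factor of the geodesic.

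**Flow Maps and Optimal Transport** The map associated with (2) goes back to Otto & Villani (2000) and Kim & Milman (2012). Khrulkov et al. (2023) found it numerically indistinguishable from optimal transport for the standard Gaussian target, although exact optimality fails (Tanana, 2021; Lavenant & Santambrogio, 2022).

Chewi et al. (2025; 2026) compare the maps from a standard Gaussian to two measures. When one of the two is the Gaussian itself, Theorem 3.5 of the later paper gives
$$\|X_\infty-X_0\|\lesssim W\log\big(2+(d+\|X_0\|^2)/W^2\big).$$
They expect the logarithm to be unnecessary. Theorem 1 removes it in this case and treats gradient flows toward non-Gaussian targets. It does not settle their general two-measure question. The geometric sequence of rates in Proposition 3(1) follows the Euclidean path-length examples of Gupta et al. (2021).

**Functional Inequalities** The $H^{-1}$ bound of Peyre (2018) can be written as $W^2\le8\int_0^\infty\chi^2(\mu_t|\pi)\,dt$. Inequality (6) replaces $\chi^2$ by the smaller KL divergence, and so matches the classical lower bound on its left. For the standard Gaussian, the upper bound in (6) can also be derived from the martingale property of the Föllmer drift (Lehec, 2013). That argument uses a different coupling from (2).

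Our proof of Proposition 1 combines Bismut's formula (Elworthy & Li, 1994), the log-Harnack inequality (Bobkov et al., 2001; Wang, 2010), and coupling by change of measure (Arnaudon et al., 2006).

## 7 Conclusion

For smooth targets that are well conditioned after a linear change of variables, the KL gradient flow transports any source with finite second moment at nearly the optimal cost, in every dimension. The same holds, with a polynomial factor, under a bounded Hessian and a log-Sobolev inequality. We have not determined whether one constant works for all log-concave targets, and we have not treated learned velocities or discrete steps.

## A Mathematical Background

### A.1 Entropy Estimates

Suppose $\nabla^2V\succeq\lambda\,\mathrm{Id}$. For $t>0$, the density $q_t$ is smooth and positive, and $H(t)$ and $I(t)$ are finite. The energy identity and the integrated evolution variational inequality read (Ambrosio et al., 2008, Chapter 11)
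$$H(s)-H(t)=\int_s^tI(\tau)\,d\tau,\qquad\int_0^\infty e^{\lambda t}H(t)\,dt\le\frac{W^2}2. \tag{8}$$

The log-Harnack inequality (Wang, 2010) bounds $\mathrm{KL}(P_r(x',\cdot)|P_r(x,\cdot))$ by $\lambda|x-x'|^2/(2e^{2\lambda r}-2)$, with the limiting value at $\lambda=0$. For $\lambda=-M$ and $Mr\le1$, it gives
$$\mathrm{KL}\big(P_r(x',\cdot)\,|\,P_r(x,\cdot)\big)\le|x-x'|^2/r. \tag{9}$$

Under $\mathrm{LSI}(\alpha)$, we have $H(t)\le e^{-2\alpha(t-s)}H(s)$ for $s\le t$, and $W_2^2(\mu_t,\pi)\le2H(t)/\alpha$ (Otto & Villani, 2000). If $\lambda>0$, the Bakry–Émery criterion gives $\mathrm{LSI}(\lambda)$.

Let $\mathbf Q$ be the law of (1) with $\omega_0\sim\pi$. The entropy inequality states that $\mathbb E_{\mathbf P}F\le\mathrm{KL}(\mathbf P|\mathbf Q)+\log\mathbb E_{\mathbf Q}e^F$. Let $\beta$ be bounded and adapted on a finite interval. Taking $F=c\int\langle\beta,dB\rangle-\frac{c^2}2\int|\beta|^2d\tau$ and optimizing over $c$ gives
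$$\Big|\mathbb E_{\mathbf P}\int\langle\beta,dB\rangle\Big|^2\le2\,\mathrm{KL}(\mathbf P|\mathbf Q)\ \mathbb E_{\mathbf P}\int|\beta|^2d\tau. \tag{10}$$

### A.2 Derivatives of the Semigroup

Let $\dot J_\tau=-\nabla^2V(\omega_\tau)J_\tau$ with $J_0=\mathrm{Id}$. The chain rule and Bismut's formula (Elworthy & Li, 1994) give
$$\nabla P_rq(x)=\mathbb E_x\big[J_r^\top\nabla q(\omega_r)\big],\qquad
\langle\nabla P_rq(x),w\rangle=\frac1{\sqrt2\,r}\,\mathbb E_x\Big[q(\omega_r)\int_0^r\langle J_\tau w,dB_\tau\rangle\Big]. \tag{11}$$
These are classical for $q\in C_b^1$ and for bounded $q$, respectively.

Both hold $\pi$-almost everywhere for $q=q_t$. For the first, approximate in $W^{1,1}(\pi)$, using $\int|\nabla q_t|\,d\pi\le\sqrt{I(t)}$ and the boundedness of $J_r$. For the second, truncate $q_t$. Dominated convergence applies because $q_t\in L\log L(\pi)$ and the stochastic integral has all exponential moments.

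By reversibility, $q_{t+r}=P_rq_t$. Under the measure $q_t(\omega_r)\mathbf Q$, we have $\omega_r\sim\mu_t$, and the conditional law of $\omega_0$ given $\omega_r$ is $P_r(\omega_r,\cdot)$. Under this measure, the first formula in (11) becomes
$$g_{t+r}(\omega_0)=\mathbb E\big[J_r^\top g_t(\omega_r)\,\big|\,\omega_0\big]. \tag{12}$$

### A.3 A Deterministic Estimate

**Lemma 3** *Let $G_\tau$ be symmetric with $-M\,\mathrm{Id}\preceq G_\tau\preceq U$, and let $\varphi$ be Lipschitz with values in $[0,1]$. If $\dot z=\dot\varphi\,w-Gz$ and $z_0=\varphi_0w$, then $|z_\tau-\varphi_\tau w|^2\lesssim\tau|w|_U^2$ whenever $M\tau\le2$.*

*Proof.* Put $v=z-\varphi w$ and $G^+=G+M\,\mathrm{Id}$, so that $0\preceq G^+\preceq2U$. Then
$$\frac d{d\tau}|v|^2=-2\langle v,G^+(v+\varphi w)\rangle+2M\langle v,v+\varphi w\rangle\le\tfrac12|w|_{G^+}^2+3M|v|^2+M|w|^2 .$$
The right side is at most $3M|v|^2+2|w|_U^2$, and $v_0=0$. Grönwall's inequality concludes the proof. ∎

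The vector $J_r^\top w$ is the value at time $r$ of the solution of $\dot z=-\nabla^2V(\omega_{r-\tau})z$ with $z_0=w$. Taking $\varphi\equiv1$ therefore gives, for every path, every $w$, and $Mr\le2$,
$$|J_rw-w|^2+|J_r^\top w-w|^2\lesssim r|w|_U^2. \tag{13}$$

## B Proofs

### B.1 Proof of Lemma 1

By Tonelli's theorem and (8),
$$\int_0^TtI(t)\,dt=\int_0^T\!\!\int_t^TI(\tau)\,d\tau\,dt\le a^2 .$$
The bounds on $a^2$ follow from (8) with $\lambda=-M$. Under Assumption 2, $t^2K(t)=Mt^2I(t)\le tI(t)$ for $t\le T$, which completes that case.

Under Assumption 1, the solution $z$ that defines $J_r^\top w$ satisfies $\frac d{d\tau}|z|^2\le-2|z|_A^2$ and $|z_\tau-w|\le\tau\|U\|_{\rm op}|w|$. By (12) and Jensen's inequality, $I$ is nonincreasing and
$$I(t+r)\le I(t)-2rK(t)/\kappa+O(r^2)\qquad(r\downarrow0).$$
Thus $2K\le-\kappa I'$ almost everywhere, and so $2\int_t^\infty K\le\kappa I(t)$. Hence
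$$\int_0^\infty t^2K(t)\,dt=\int_0^\infty2t\int_t^\infty K(\tau)\,d\tau\,dt\le\kappa a^2 .\qquad∎$$

### B.2 Proof of Lemma 2

Realize $(\xi,X')$ as $(\omega_0,\omega_r)$ under $q_t(\omega_r)\mathbf Q$, and put $w=\math E[g_t(X')\mid\xi]$. By (12) and (13), $\|g_{t+r}(\xi)-w\|^2\lesssim rK(t)$. Since $\|w\|^2\le I(t)$, it follows that
$$I(t+r)\le\|w\|^2+C\sqrt{rK(t)I(t)}+CrK(t).$$
The identity $\|g_t(X')-w\|^2=I(t)-\|w\|^2$ completes the proof. ∎

### B.3 Proof of Proposition 1

By truncation, we may assume that $w$ is bounded. Put $\sigma=s/2$ and $D=\|X-X'\|$, and consider paths on $[0,r+\sigma]$.

**Step 1: Embed the pair in path space.** Let $\mathbf Q^*=q_\sigma(\omega_{r+\sigma})\mathbf Q$. Under $\mathbf Q^*$, we have $\omega_r\sim\mu_s$, and $\omega_0$ has conditional law $P_r(\omega_r,\cdot)$.

Let $\Delta$ be the relative entropy of the law of $(\xi,X)$ with respect to this law of $(\omega_0,\omega_r)$. The chain rule, convexity of KL, and (9) give
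$$\Delta=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid X)\,|\,P_r(X,\cdot)\big)\le\mathbb E\,\mathrm{KL}\big(P_r(X',\cdot)\,|\,P_r(X,\cdot)\big)\le D^2/r. \tag{14}$$
Let $k$ be the corresponding density, and set $\mathbf P=k(\omega_0,\omega_r)\mathbf Q^*$. Under $\mathbf P$, the pair $(\omega_0,\omega_r)$ has the law of $(\xi,X)$.

We have $\mathbb E_{\mathbf Q}[k\mid\omega_r]=1$. By the Markov property, the path after time $r$ has the same law under $\mathbf P$ and $\mathbf Q^*$. In particular, $\omega_{r+\sigma}\sim\mu_\sigma$ under $\mathbf P$. Therefore
$$\mathrm{KL}(\mathbf P|\mathbf Q^*)=\Delta,\qquad\mathrm{KL}(\mathbf P|\mathbf Q)=\Delta+H(\sigma). \tag{15}$$

Write $w=w(\omega_0)$, and let $J_{r,\tau}$ be the matrix flow of Appendix A.2 started at time $r$. Condition on the path up to time $r$ and apply Bismut's formula to $q_s=P_\sigma q_\sigma$. This gives
$$\mathbb E\langle g_s(X),w(\xi)\rangle=\frac1{\sqrt2\,\sigma}\,\mathbb E_{\mathbf P}\int_r^{r+\sigma}\langle J_{r,\tau}w,dB_\tau\rangle. \tag{16}$$

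**Step 2: Perturb the path with both endpoints fixed.** We push the path slowly in the direction $w$ and then bring it back quickly. Let
$$\varphi_\tau=\min(\tau/r,1),\qquad\chi_\tau=\min\big(1,(r+\sigma-\tau)/\sigma\big).$$
Solve pathwise
$$\dot z=\dot\varphi\,w-Gz,\qquad z_0=0,\qquad G_\tau=\int_0^1\nabla^2V(\omega_\tau+u\chi_\tau z_\tau)\,du.$$
The right side is locally Lipschitz in $z$, with linear growth uniformly in the path. Hence $z$ is unique, adapted and bounded.

The path $\tilde\omega=\omega+\chi z$ agrees with $\omega$ at times $0$ and $r+\sigma$. Since $\nabla V(\tilde\omega)-\nabla V(\omega)=\chi Gz$, it satisfies
$$d\tilde\omega_\tau=\big(-\nabla V(\tilde\omega_\tau)+\gamma_\tau\big)d\tau+\sqrt2\,dB_\tau,\qquad
\gamma_\tau=\begin{cases}w/r,&\tau\le r,\\-z_\tau/\sigma,&\tau>r.\end{cases}$$
Define
$$\mathcal E=\exp\Big(-\frac1{\sqrt2}\int\langle\gamma,dB\rangle-\frac14\int|\gamma|^2d\tau\Big).$$
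By Girsanov's theorem, $\tilde\omega$ is a stationary solution of (1) under $\mathcal E\mathbf Q$. Because the final points agree,
$$\mathbb E_{\mathbf Q^*}\mathcal E=\mathbb E_{\mathbf Q}\big[\mathcal E\,q_\sigma(\tilde\omega_{r+\sigma})\big]=\int q_\sigma\,d\pi=1 .$$
The entropy inequality relative to $\mathbf Q^*$, together with (15), now yields
$$\mathbb E_{\mathbf P}\log\mathcal E\le\Delta. \tag{17}$$

**Step 3: Extract the velocity.** Put $\beta_\tau=\gamma_\tau+\mathbf 1_{\{\tau>r\}}J_{r,\tau}w/\sigma$. By (16), inequality (17) reads
$$\mathbb E\langle g_s(X),w\rangle\le\Delta+\frac14\,\mathbb E_{\mathbf P}\int|\gamma|^2d\tau+\frac1{\sqrt2}\,\mathbb E_{\mathbf P}\int\langle\beta,dB\rangle. \tag{18}$$

We have $M(r+\sigma)\le2$. For $\tau>r$, Lemma 3 and (13) therefore give $|z_\tau-w|^2+|J_{r,\tau}w-w|^2\lesssim r|w|_U^2$. With $S=\frac sr\mathbb E|w|^2+r\,\mathbb E|w|_U^2$, it follows that
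$$\mathbb E_{\mathbf P}\int|\beta|^2d\tau\lesssim\frac Ss,\qquad
\mathbb E_{\mathbf P}\int|\gamma|^2d\tau\lesssim\frac{\mathbb E|w|^2+r\,\mathbb E|w|_U^2}{s}\le\frac{rS}{s^2}.$$

Carry out Steps 2 and 3 with $\pm\varepsilon w$ in place of $w$, for $\varepsilon>0$. Substituting (10), (14) and (15) into (18) gives
$$\big|\mathbb E\langle g_s(X),w\rangle\big|\lesssim\frac{D^2}{\varepsilon r}+\frac{\varepsilon rS}{s^2}+\sqrt{\Big(\frac{D^2}r+H(\sigma)\Big)\frac Ss}.$$
The infimum of the first two terms over $\varepsilon$ is $2D\sqrt S/s$. Since $r\ge s$, the last term is at most $\sqrt{(D^2+sH(\sigma))S}/s$. This proves (4). ∎

### B.4 Proof of Proposition 2

For $0<\theta<1$, define
$$c(\theta)=\int_0^Tt\,\big|\mathbb E\langle g_{\theta t}(X_{\theta t}),g_t(X_t)\rangle\big|\,dt.$$
The double integral in the proposition equals $2\int_0^1c(\theta)\,d\theta$. By Lemma 1, $\int_0^TtI(\theta t)\,dt\le a^2/\theta^2$. Cauchy–Schwarz thus gives
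$$c(\theta)\le a^2/\theta. \tag{19}$$

To improve this for small $\theta$, put $s=\theta t$ and $r=\sqrt\theta\,t$. Given the flow, draw $\xi\sim P_r(X_t,\cdot)$, and let $w_t=\mathbb E[g_t(X_t)\mid\xi]$. Then $c(\theta)\le c_1+c_2$, where
$$c_1=\int_0^Tt\sqrt{I(s)}\,\|g_t(X_t)-w_t\|\,dt,\qquad c_2=\int_0^Tt\,\big|\mathbb E\langle g_s(X_s),w_t\rangle\big|\,dt .$$

**The first term.** A change of variables gives
$$\int_0^Tt\big[I(t)-I((1+\sqrt\theta)t)\big]dt\le\big(1-(1+\sqrt\theta)^{-2}\big)\int_0^TtI(t)\,dt\le2\sqrt\theta\,a^2 .$$
By Lemmas 1 and 2 and Cauchy–Schwarz,
$$\int_0^Tt\,\|g_t(X_t)-w_t\|^2dt\lesssim\big(\theta^{1/2}+\kappa^{1/2}\theta^{1/4}+\kappa\theta^{1/2}\big)a^2\lesssim\kappa\,\theta^{1/4}a^2 .$$
A second application of Cauchy–Schwarz gives $c_1\lesssim\sqrt\kappa\,\theta^{-7/8}a^2$.

**The second term.** Jensen's inequality gives $\mathbb E|w_t|^2\le I(t)$ and $\mathbb E|w_t|_U^2\le K(t)$. Let $D_t=\|X_t-X_{\theta t}\|$. Proposition 1 yields
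$$t\,\big|\mathbb E\langle g_s(X_s),w_t\rangle\big|\lesssim\theta^{-3/4}\Big(\frac{D_t^2}t+\theta H(\theta t/2)\Big)^{1/2}\big(tI(t)+t^2K(t)\big)^{1/2}.$$

A crude length bound suffices for $D_t$:
$$D_t^2\le\Big(\int_{\theta t}^t\sqrt{I(\tau)}\,d\tau\Big)^2\le\log(1/\theta)\int_{\theta t}^t\tau I(\tau)\,d\tau .$$
Hence $\int_0^TD_t^2\,dt/t\le\log^2(1/\theta)\,a^2$. Also $\int_0^T\theta H(\theta t/2)\,dt\le2a^2$. Cauchy–Schwarz and Lemma 1 now give
$$c_2\lesssim\sqrt\kappa\,\theta^{-3/4}\big(1+\log(1/\theta)\big)a^2\lesssim\sqrt\kappa\,\theta^{-7/8}a^2 .$$

**Summation.** Use these bounds for $\theta<\kappa^{-4}$, and (19) for $\theta\ge\kappa^{-4}$. Then
$$\int_0^1c(\theta)\,d\theta\lesssim a^2\int_0^{\kappa^{-4}}\sqrt\kappa\,\theta^{-7/8}d\theta+a^2\int_{\kappa^{-4}}^1\frac{d\theta}\theta=(8+4\log\kappa)\,a^2 .\qquad∎$$

### B.5 Proofs of Theorems 1 and 2

For $0<s<t<\infty$, Fubini's theorem gives
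$$\mathbb E|X_t-X_s|^2=\int_s^t\!\!\int_s^t\mathbb E\langle g_\tau(X_\tau),g_{\tau'}(X_{\tau'})\rangle\,d\tau\,d\tau' .$$
By Proposition 2, the integrand is absolutely integrable on $(0,T)^2$. Thus $X_t$ is Cauchy in $L^2$ as $t\downarrow0$ and as $t\uparrow T$, and
$$\sup_{0\le s\le t\le T}\mathbb E|X_t-X_s|^2\lesssim\log(e\kappa)\,a^2. \tag{20}$$
Since $\mu_t\to\mu_0$ weakly as $t\downarrow0$, we have $X_0\sim\mu_0$.

Under Assumption 1, $T=\infty$ and $\mu_t\to\pi$, so $X_\infty\sim\pi$. Inequality (20) and Lemma 1 give (5). Adding $W^2\le\mathbb E|X_\infty-X_0|^2$ gives (6).

Under Assumption 2, inequality (20) and Lemma 1 bound the squared displacement up to time $T=1/M$ by $CW^2$. Since $H$ decreases, $H(T)\le Ma^2\lesssim MW^2$. For $t>T$,
$$\|X_t-X_T\|^2\le t\int_T^tI(\tau)\,d\tau\le tH(T)\lesssim Mt\,W^2 .$$
Under $\mathrm{LSI}(\alpha)$, we finish with the argument of Otto & Villani (2000). Wherever $H>0$, we have $\sqrt I\le I/\sqrt{2\alpha H}=-\frac d{dt}\sqrt{2H/\alpha}$. Hence
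$$\int_T^\infty\sqrt{I(t)}\,dt\le\sqrt{2H(T)/\alpha}\lesssim\sqrt{M/\alpha}\;W .$$
So $X_t$ converges in $L^2$, its limit has law $\pi$, and (7) holds. ∎

### B.6 Proof of Corollary 1

In part 1, consecutive domains have a label-preserving coupling of $L^2$ cost $\|X_\infty-X_0\|/N$. The lower bound is the triangle inequality for the feature marginals. Part 2 is Markov's inequality.

For part 3, $X_\infty\sim\pi$ implies that every $h$ satisfies
$$\big|\mathbb E\,\ell(h(X_\infty),y)-\epsilon_\pi(h)\big|\le\rho\,\mathbb E|y-f(X_\infty)|\le\rho\,\mathbb E|y-f(X_0)|+\rho R\,\Gamma W .$$
With probability at least $1-\delta$, all empirical risks are within $C(\rho B_{\mathcal H}+\sqrt{\log(2/\delta)})/\sqrt n$ of their means (Bartlett & Mendelson, 2002). Apply both bounds to $\hat h$ and to an arbitrary competitor. ∎

### B.7 Proof of Proposition 3

**Part 1.** Let $e_n$ be the orthonormal Hermite polynomials, so that $P_te_n=e^{-nt}e_n$ and $e_n'=\sqrt n\,e_{n-1}$. Let $\phi=\sum_{j=1}^k2^je_{4^j}$. With norms in $L^2(\pi)$,
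$$\int_0^\infty\|P_t\phi\|^2dt=\frac k2,\qquad
\int_{4^{-k-1}}^{1/4}\|(P_t\phi)'\|\,dt\ge\sum_{j=1}^k\int_{4^{-j-1}}^{4^{-j}}4^je^{-4^jt}dt>0.41\,k .$$
Both integrals are continuous in $\phi$ on the mean-zero subspace of $L^2(\pi)$. Hence some bounded mean-zero $\phi$ makes the first at most $k$ and the second at least $0.4k$.

Take $\mu_0=(1+\varepsilon\phi)\pi$ with $\varepsilon\sup|\phi|\le1/2$. Then $H(t)\le\varepsilon^2\|P_t\phi\|^2$, so (6) gives $W\lesssim\varepsilon\sqrt k$. Also $I(t)\ge\frac23\varepsilon^2\|(P_t\phi)'\|^2$, so the length is $\gtrsim\varepsilon k$. Let $k\to\infty$.

**Part 2.** Let $L=\log\kappa$. Choose $V$ smooth and even, with $V=\cosh-1$ on $[-L,L]$ and $1\le V''\le\kappa$ everywhere. Take $\mu_0=\delta_L$, so that $W^2\ge L^2$.

The function $\psi(x)=\int_0^xV/V'$ is smooth and nonnegative, and $\psi''=1-VV''/(V')^2\le1$. Thus $\psi''-V'\psi'\le1-V$. Itô's formula gives
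$$\int_0^1\!\!\int V\,d\mu_t\,dt\le1+\psi(L)=1+\int_0^L\tanh(x/2)\,dx\le1+L .$$

Let $N(t)=(2\pi e)^{-1}\exp(-2\int\mu_t\log\mu_t)$ be the entropy power of $\mu_t$. The entropy production formula and Stam's inequality $N\int|(\log\mu_t)'|^2d\mu_t\ge1$ give
$$N'=2N\int\big(|(\log\mu_t)'|^2-V''\big)d\mu_t\ge2-2\kappa N .$$
So $N(t)\ge t/(2\kappa)$ for $t\le1$. Since $V(x)\ge x^2/2$, this implies $H(t)\le\int V\,d\mu_t+\frac12\log(2\kappa/t)$. Therefore $\int_0^1H\lesssim L$. By $\mathrm{LSI}(1)$, we also have $\int_1^\infty H\le H(1)/2\lesssim L$.

**Part 3.** Fix a smooth function $v$ with the following shape:

- $v(x)=x^2/2$ for $x\le0$;
- $v$ increases on $[0,1]$ to $v(1)=2$ and decreases on $[1,2]$;
- $v=1$ on $[2,\infty)$.

Fix also a smooth convex function $\tilde v$ that vanishes on $(-\infty,1]$ and has $\tilde v''=1$ on $[2,\infty)$. For large $L$, put
$$b=\sqrt{\log L},\qquad V(x)=b^2v(x/b)+\tilde v(x/L),\qquad S=\int_0^{2b}e^V .$$
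This target has a narrow well and a wide plateau, separated by a barrier. Assumption 2 holds with a universal $M$. Moreover, $\int e^{-V}\asymp1$, the mean $\bar x$ of $\pi$ satisfies $\bar x\asymp L$, and $L^2\lesssim S\le2bL^2$.

We use the criterion of Bobkov & Götze (1999). Let $x_*$ be a median, and let $p(x)$ be the mass beyond $x$ on the side away from $x_*$. Then $\mathrm{LSI}(\alpha)$ holds with
$$\frac1\alpha\lesssim\sup_x\ p(x)\log\frac1{p(x)}\ \Big|\int_{x_*}^x\frac{dx'}{\pi(x')}\Big| .$$
Here $x_*\in[-C,CL]$ and $\int_{-C}^{CL}e^V\lesssim S$. The two Gaussian tails add $O(1)$ and $O(L^2)$. We may therefore take $\alpha\asymp1/S$.

Form $\mu_0$ from $\pi$ by translating the mass on $[-1,0]$ by $2b+1$. Then $W\lesssim b$ and $d\mu_0/d\pi\lesssim L$, so $H(0)\lesssim b^2$.

Let $\psi=\int_0^\infty P_t(\mathrm{id}-\bar x)\,dt$. It solves $\psi''-V'\psi'=\bar x-x$, and
$$\psi'(x)=e^{V(x)}\int_{-\infty}^x(\bar x-x')e^{-V(x')}dx'\ge0 .$$
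On $[0,2b]$, this is $\gtrsim Le^{V(x)}$. Consequently,
$$\int_0^\infty(\mathbb EX_t-\bar x)\,dt=\int\psi\,d(\mu_0-\pi)\gtrsim\psi(2b)-\psi(0)\gtrsim LS .$$

On the other hand, $|\mathbb EX_t-\bar x|\le\sqrt{2H(t)/\alpha}\lesssim b^{3/2}Le^{-\alpha t}$. Times beyond $2\alpha^{-1}\log b$ thus contribute $o(LS)$ to the integral. Hence $\mathbb EX_t-\bar x\gtrsim L/\log b$ at some earlier time $t$.

Since $|\mathbb EX_0-\bar x|\lesssim b$, at that time
$$\frac{\mathbb E|X_t-X_0|^2}{W^2}\gtrsim\frac{L^2}{b^2\log^2b}\gtrsim\frac S{b^4}\asymp\frac{M/\alpha}{\log^2(M/\alpha)} .\qquad∎$$
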